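\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\bR}{{\mathbb R}}

\title{Network iso-elasticity and weighted $\alpha$-fairness:\\
a short proof for two or more routes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every bandwidth in a communication network grows by the same factor, one would
like the ranking of network states by average utility to stay as it was. Borst,
Walton and Zwart call this property \emph{network iso-elasticity} and use it to
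characterize the weighted $\alpha$-fair utility functions.

We give a short proof of this characterization for increasing, differentiable,
strictly concave utilities on two or more routes. One explicit pair of equally good
states shows that the gap $D(a)$ between the utilities of two routes, as a function
of the scale factor $a$, satisfies $aD'(a)=(1-\alpha)D(a)$. The result is read off
from the solution. Only first derivatives in one variable are needed.

The original statement requires two corrections, which we justify by examples. A
single route must be excluded. Also, at $\alpha=1$ the routes must share their
weight, and they need not share their additive constant.
\end{abstract}

\section{Introduction}

The capacity of a network may grow many times over while its rule for sharing
bandwidth stays the same. Following Kelly \cite{Ke97}, such a rule is commonly
described by a utility function. Which utility functions rank network states in the
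same way at every scale?

The natural candidates are the weighted $\alpha$-fair functions of Mo and Walrand
\cite{MoWa00}, which are built from the power and logarithmic utilities studied by
Arrow \cite{Ar65} and Pratt \cite{Pr64}. Borst, Walton and Zwart
\cite[Theorem~5.1]{BWZ} state that, when the route utilities $U_r$ are increasing,
differentiable and strictly concave, the average utility of a flow gives a
scale-invariant ranking exactly when it is weighted $\alpha$-fair up to an additive
constant.\footnote{Statements and numbering refer to the arXiv version of
\cite{BWZ}. We have not compared it with the text of the journal version.}
This theorem is our subject; we do not treat their further results on flow and access
scalability. As printed, the theorem fails for a single route, and it fails in both
directions for logarithmic utilities. We prove it as printed in every other case, and
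the same argument gives the correct condition for logarithmic utilities on two or
more routes.

The usual proof of such a result has two stages. The first shows that rescaling acts
on all utility values through one affine map, so that
\begin{equation}\label{affine}
U_r(ax)=b_aU_r(x)+d_a \qquad\text{for all } a,x>0,
\end{equation}
with unknown functions $b_a$ and $d_a$. This is a form of the uniqueness of expected
utility \cite{vNM47}. It needs some care in a network, where a state has only one
rate per route and so two states cannot in general be mixed. The second stage solves
\eqref{affine}. In \cite{BWZ} this is done by obtaining a second derivative from
Lebesgue's theorem on monotone functions and integrating twice, after which the
exponents of different routes must still be matched. The classical alternative reduces
\eqref{affine} to Cauchy's functional equations. See Hardy, Littlewood and P\'olya
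\cite[Theorems 83 and 84]{HLP52} and Acz\'el \cite{Ac66}, and see \cite{WMNH26} for a
recent use of the two stages. One can also follow the theory of additive homothetic
utility, which goes back to Burk (Bergson) \cite{Bu36}, and compare marginal rates of
substitution with the numbers of flows held fixed. This again leads to a Cauchy
equation, now for $U_r'$, and it leaves the conditions on weights and additive
constants to a further argument.

The proof given here needs neither the global relation \eqref{affine} nor the solution
of a functional equation. We fix two routes, with a rate on each, and follow the single
function $D(a)=U_r(ax)-U_s(az)$. A small change of rate is worth exactly as much as
moving an explicit number of flows between the two routes. This expresses both marginal
utilities in terms of $D$. Since $D'$ is itself a combination of those marginal
utilities, $D$ satisfies a first-order linear differential equation. Its solution gives
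the form of the utilities, their common exponent and the condition on their constants.
No earlier result is invoked.

Two ingredients are borrowed. Pricing a change of outcome by a change of probability is
the standard gamble of von Neumann and Morgenstern \cite{vNM47}, and the reading of
flow proportions as probabilities is from \cite{BWZ}. Our identity \eqref{tie} is the
explicit, local instance of \eqref{affine} that these provide. We also note that the
ratio of a utility gap to a marginal utility, implicit in \eqref{marginal}, is a
two-route version of the fear of ruin of Aumann and Kurz \cite{AuKu77}; see also
\cite{FoTr05}. What we add is the observation that this local information already
determines $D$, and that $D$ determines everything else.

Sections \ref{sec:net}, \ref{sec:util} and \ref{sec:iso} recall the network model, its
utility functions and the definition of iso-elasticity. Section \ref{sec:main} contains
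the theorem and its proof. Section \ref{sec:examples} shows that the corrections to the
statement are necessary.

\section{Network structure}\label{sec:net}

We use the model of \cite{BWZ}. There is a finite set $\mR$ of routes. A \emph{state}
is a pair $(y,\Lambda)$ of vectors in $(0,\infty)^\mR$. Route $r$ carries $y_r$ flows,
which divide the bandwidth $\Lambda_r$ evenly, so each has \emph{rate} $\Lambda_r/y_r$.
As in \cite{BWZ}, the $y_r$ need not be integers. The links of the network determine a
set $\mC$ of feasible vectors $\Lambda$. This set matters only in
Corollary~\ref{cor}.

\section{Network utility}\label{sec:util}

Each route $r$ has a utility $U_r:(0,\infty)\to\bR$, always taken to be increasing,
differentiable and strictly concave. The \emph{network utility function} is the average
over flows,
\begin{equation}\label{util}
U(y,\Lambda)=\frac{1}{\sum_{k\in\mR}y_k}\sum_{r\in\mR}
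y_r\,U_r\Big(\frac{\Lambda_r}{y_r}\Big).
\end{equation}
Write
\begin{equation*}
h_\alpha(t)=
\begin{cases}
t^{1-\alpha}/(1-\alpha) & \text{if } \alpha\neq1,\\
\log t & \text{if } \alpha=1.
\end{cases}
\end{equation*}
For $\alpha>0$ and positive weights $w=(w_r:r\in\mR)$, the choice $U_r=w_rh_\alpha$ in
\eqref{util} gives the \emph{weighted $\alpha$-fair} utility function $W_{\alpha,w}$.

\section{Network iso-elasticity}\label{sec:iso}

The scaling property of \cite{BWZ} concerns only the order in which $U$ places the
states.

\begin{definition}
The function $U$ is \emph{network iso-elastic} if, for all states $(y,\Lambda)$ and
$(\tilde y,\tilde\Lambda)$ and all $a>0$,
\begin{equation*}
U(y,\Lambda)\geq U(\tilde y,\tilde\Lambda)
\quad\Longleftrightarrow\quad
U(y,a\Lambda)\geq U(\tilde y,a\tilde\Lambda).
\end{equation*}
\end{definition}

In particular, two states of equal utility still have equal utility after their
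bandwidths are multiplied by $a$. This is the only consequence that we use.

\section{Network iso-elasticity and weighted $\alpha$-fairness}\label{sec:main}

We can now determine all iso-elastic network utility functions on two or more routes.

\begin{theorem}\label{thm}
Let $|\mR|\geq2$, and let each $U_r$ be increasing, differentiable and strictly concave.
For the function $U$ in \eqref{util}, these two conditions are equivalent.
\begin{enumerate}
\item[i)] $U$ is network iso-elastic.
\item[ii)] There are $\alpha>0$, $w_r>0$ and $c_r\in\bR$ with
$U_r=w_rh_\alpha+c_r$ for every $r\in\mR$, where the $c_r$ are all equal if
$\alpha\neq1$, and the $w_r$ are all equal if $\alpha=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume ii). Multiplying $\Lambda$ by $a$ multiplies $U-c_r$ by $a^{1-\alpha}$ if
$\alpha\neq1$, and adds $w_r\log a$ to $U$ if $\alpha=1$. Either way, i) holds.

Now assume i). Fix routes $r\neq s$. As $U_r$ is not constant, there are rates $x,z>0$
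with $U_r(x)\neq U_s(z)$. Put
\begin{equation*}
D(a)=U_r(ax)-U_s(az),\qquad a>0,
\end{equation*}
so that $D(1)\neq0$. For $0<p<1$ and $t>0$, let $[p,t]$ be the state with $p$ flows of
rate $t$ on route $r$, with $1-p$ flows of rate $z$ on route $s$, and with one flow of
rate $1$ on each other route. With its bandwidths multiplied by $a$, this state has
utility
\begin{equation*}
\frac{p\,\big(U_r(at)-U_s(az)\big)}{|\mR|-1}+K(a),
\end{equation*}
where $K(a)$ does not depend on $p$ or $t$.

For $t$ near $x$, the number $q=\big(U_r(t)-U_s(z)\big)/\big(2D(1)\big)$ is near
$\frac12$, and the states $[\frac12,t]$ and $[q,x]$ have equal utility at $a=1$. By i)
they have equal utility at every $a>0$, which says that
\begin{equation}\label{tie}
U_r(at)-U_s(az)=\frac{D(a)}{D(1)}\,\big(U_r(t)-U_s(z)\big).
\end{equation}
Differentiate in $t$ at $t=x$. Then repeat the argument with $(r,x)$ and $(s,z)$
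exchanged, which only changes the sign of $D$. We obtain
\begin{equation}\label{marginal}
aU_r'(ax)=\frac{D(a)}{D(1)}\,U_r'(x),\qquad
aU_s'(az)=\frac{D(a)}{D(1)}\,U_s'(z).
\end{equation}
Taking $x$ times the first equation minus $z$ times the second gives
$aD'(a)=(1-\alpha)D(a)$, where $\alpha:=1-D'(1)/D(1)$. So $a^{\alpha-1}D(a)$ has
derivative zero, and
\begin{equation}\label{gap}
D(a)=a^{1-\alpha}D(1).
\end{equation}

Now \eqref{marginal} reads $U_r'(ax)=a^{-\alpha}U_r'(x)$ and
$U_s'(az)=a^{-\alpha}U_s'(z)$ for all $a>0$. Hence $U_r=w_rh_\alpha+c_r$ and
$U_s=w_sh_\alpha+c_s$. Here $w_r,w_s,\alpha>0$, because the utilities are increasing and
strictly concave. Substituting into \eqref{gap},
\begin{equation*}
0=D(a)-a^{1-\alpha}D(1)=
\begin{cases}
(c_r-c_s)(1-a^{1-\alpha}) & \text{if } \alpha\neq1,\\
(w_r-w_s)\log a & \text{if } \alpha=1.
\end{cases}
\end{equation*}
Thus $c_r=c_s$ in the first case and $w_r=w_s$ in the second. Since $U_r$ determines
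$\alpha$, $w_r$ and $c_r$, and $s\neq r$ was arbitrary, ii) follows.
\end{proof}

We next restate the result in the terms of \cite{BWZ}. Part b) shows that the correction
at $\alpha=1$ leaves intact the conclusion that iso-elastic utilities allocate bandwidth
in a weighted $\alpha$-fair way.

\begin{corollary}\label{cor}
Make the assumptions of Theorem \ref{thm}.
\begin{enumerate}
\item[a)] Suppose that some $U_r$ is not of the form $w_r\log t+c_r$. Then $U$ is network
iso-elastic if and only if $U=W_{\alpha,w}+c$ for some $\alpha>0$, positive weights $w$
and $c\in\bR$.
\item[b)] If $U$ is network iso-elastic, logarithmic or not, then there are $\alpha$ and
$w$ such that $U(y,\cdot)$ and $W_{\alpha,w}(y,\cdot)$ have the same maximizers over
$\mC$, for every $y$ and every $\mC$.
\end{enumerate}
\end{corollary}

\begin{proof}
Multiplying by $\sum_k y_k$ and comparing coefficients of $y_r$ at fixed rates shows that
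\begin{equation}\label{coeff}
U=W_{\alpha,w}+c \quad\Longleftrightarrow\quad U_r=w_rh_\alpha+c \ \text{ for all } r\in\mR.
\end{equation}
The hypothesis of a) excludes $\alpha=1$, so a) follows from the theorem. For b), ii) gives
$U-W_{\alpha,w}=\sum_r y_rc_r/\sum_r y_r$, which does not depend on $\Lambda$.
\end{proof}

\begin{remark}
The theorem is unchanged if states may have some empty routes, which are then omitted from
\eqref{util}, or zero rates, with $U_r(0)=\lim_{t\downarrow0}U_r(t)\geq-\infty$. The proof
that i) implies ii) does not use such states, and the proof that ii) implies i) covers them.
\end{remark}

\begin{remark}
The aggregate utility $\hat U(y,\Lambda)=\sum_r y_rU_r(\Lambda_r/y_r)$ is discussed in
\cite[Remark~1]{BWZ}. Under the assumptions of Theorem \ref{thm}, it is iso-elastic if and
only if $U_r=w_rh_\alpha$ for all $r$, with $\alpha\neq1$. Sufficiency follows from
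homogeneity. For necessity, all the states $[p,t]$ have the same total number of flows, so
the proof above gives ii). Hence
\begin{equation*}
\hat U(y,2\Lambda)=2^{1-\alpha}\hat U(y,\Lambda)+d\sum_{k\in\mR} y_k,
\end{equation*}
with $d=c_r(1-2^{1-\alpha})$ if $\alpha\neq1$ and $d=w_r\log2$ if $\alpha=1$. For a fixed
state, $g(b)=\hat U(y,b\Lambda)$ is continuous and strictly increasing. So for $\theta\neq1$
near $1$ there is a $b$ with $\theta g(b)=g(1)$. The states $(y,\Lambda)$ and
$(\theta y,\theta b\Lambda)$ then have equal aggregate utility and different total numbers of
flows. This forces $d=0$, that is, $\alpha\neq1$ and $c_r=0$.
\end{remark}

\section{Iso-elasticity for a single route and for logarithmic utilities}\label{sec:examples}

Theorem 5.1 of \cite{BWZ} asserts the equivalence in Corollary \ref{cor}\,a) without excluding
a single route or logarithmic utilities. The following examples show that it cannot be proved in
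that form.

\begin{example}
With one route, $U(y,\Lambda)=U_1(\Lambda_1/y_1)$ ranks states by their rate, so it is always
iso-elastic. The utility $U_1(t)=-e^{-t}$ meets the standing assumptions and is not of the form
$w_1h_\alpha+c$.
\end{example}

\begin{example}
Take two routes with $U_1(t)=\log t$ and $U_2(t)=2\log t$, so that $U=W_{1,(1,2)}$. The states
$y=\Lambda=(2,1)$ and $\tilde y=\tilde\Lambda=(1,2)$ both have utility $0$. However,
\begin{equation*}
U(y,a\Lambda)=\tfrac43\log a,\qquad U(\tilde y,a\tilde\Lambda)=\tfrac53\log a .
\end{equation*}
So this weighted $\alpha$-fair function is not iso-elastic.
\end{example}

\begin{example}
Take two routes with $U_1(t)=\log t$ and $U_2(t)=1+\log t$. Then
$U(y,a\Lambda)=U(y,\Lambda)+\log a$, so $U$ is iso-elastic. If $U=W_{\alpha,w}+c$, then
\eqref{coeff} gives $\alpha=1$ and $U_1(1)=c=U_2(1)$, which is false.
\end{example}

\end{document}
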